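# How Far Must a Higher-Order GNN See? Sharp Receptive-Field Bounds for Electrostatics with Full Boundary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing solvers for elliptic equations are generally expected to need a receptive field that spans the domain. However, the higher-order network of Liao, Wu and Li has an unusual input: integrals of the charge and of *both* boundary fields, $\mathbf E$ and $\mathbf D$. We determine how much this input helps, for a known linear medium, Lipschitz data, exact integrals, quasi-uniform meshes and unrestricted width. The critical receptive radius for universal approximation is the **inradius** of the domain. This holds for every uniformly elliptic measurable medium in the plane, and for piecewise constant media on polyhedral pieces in space. In the plane we also find the exact interior rate. The optimal error at mesh size $h$ is $h^{2\theta+o(1)}$, where $\theta$ is the harmonic measure of the visible boundary in the conformal structure of the medium. Thus the exponent ignores the contrast. In space we obtain the exact local exponent near a flat side of a homogeneous convex body, and we construct Hölder continuous media that force the radius back up to the diameter.

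## 1 Introduction

DEC-HOGNN [1] encodes fields as integrals over simplices, passes messages between adjacent simplices, and decodes with Whitney elements. Its universal approximation theorem [1, Theorem 3] concerns the Dirichlet Poisson problem and specifies neither a depth nor a rate. The evident obstacle to a shallow version is under-reaching: a charge affects the field everywhere, so messages apparently have to cross the whole mesh [2, 3].

The problem on which the network is trained is different. In [1, Eq. 6 and Section 5.1], both $\mathbf E$ and $\mathbf D$ are supplied on the boundary. These data are redundant, and a distant charge leaves a trace in them on every boundary patch. A simplex that sees one patch might therefore infer the effect of charges that it never sees. This inference is an ill-posed Cauchy problem, and the encoder has already discarded part of its data. The question is how much accuracy survives.

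We answer this question with matching upper and lower bounds. The lower bounds hold for any width, weights and decoder. There are three contributions:

1. The inradius is the threshold for universal approximation, for measurable planar media and polyhedral piecewise constant spatial media (Theorem 1).
2. In the plane, we determine the optimal interior convergence exponent for every such medium, on polygons with any number of holes (Theorem 2). For a convex polygon with an isotropic medium, any radius above twice the inradius gives first-order accuracy (Corollary 3).
3. In space, we determine the local exponent near a flat side of a homogeneous convex body (Theorem 4). The gain can disappear entirely for Hölder continuous anisotropic media (Theorem 5).

## 2 Related Work

**Depth of Graph Networks.** Receptive-field lower bounds originate in distributed computing; see Loukas [4] and, for power grids, Ravi [5]. Tesán et al. [2] propose and test the rule that elliptic problems require messages to traverse the domain. Theorem 1 shows that the input of [1] escapes this rule, and identifies the bound that replaces it.

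**The Cauchy Problem.** The use of harmonic measure for analytic continuation goes back to Carleman and the Nevanlinnas. Alessandrini, Rondi, Rosset and Vessella [6] prove Hölder stability for measurable planar media, with exponents depending on the ellipticity bound. Our exponent is exact for each fixed medium, although our constants are not uniform over media. The closest numerical lower bound is that of Burman, Nechita and Oksanen [7]. For the Laplacian on concentric balls, they show that the convergence rate cannot be improved without increasing sensitivity to noise. Our lower bounds need no noise: they use actual solutions whose visible input is exactly zero.

**Borrowed Tools.** Lemma 6 and the use of duality are standard in optimal recovery [8]. Lemma 9 adapts the Bers–Nirenberg representation [9]. A related insensitivity to rough conductivities appears in the subexponential estimates of Astala and Päivärinta [10]. The translation argument in Proposition 10 is a known device for viscosity solutions; compare [11]. The angle weight used in space is one of the limiting Carleman weights of [12]. Theorem 5 transplants Miller's counterexample to unique continuation [13], later sharpened by Mandache [14].

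## 3 Preliminary

**Media.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron. Its inradius is $r_\Omega=\max_{x\in\Omega}\operatorname{dist}(x,\partial\Omega)$. A *medium* is a measurable symmetric matrix field with $\Lambda^{-1}I\le\varepsilon\le\Lambda I$, extended by $I$ outside $\Omega$. Weak solutions of $\nabla\cdot\varepsilon\nabla p=0$ are called *$\varepsilon$-harmonic*. On concentric balls they satisfy, for every constant $c$,

$$r\big(\operatorname{avg}_{B_r}|\nabla p|^2\big)^{1/2}\le C\operatorname{avg}_{B_{2r}}|p-c|,\qquad \operatorname{osc}_{B_r}p\le Cr\big(\operatorname{avg}_{B_{2r}}|\nabla p|^2\big)^{1/2}.\tag{1}$$

We also use local boundedness and continuity up to a Lipschitz boundary with continuous data [15, Chapter 8]. Meyers' estimate [16] states that if $u\in H^1_0(B)$ solves $\nabla\cdot(\varepsilon\nabla u+\mathbf P)=0$ in a ball, then $\|\nabla u\|_{L^s}\le C\|\mathbf P\|_{L^s}$ for some $s>2$.

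**Planar Structure.** For $n=2$, a quasiconformal homeomorphism $\Psi$ of the plane transforms $\varepsilon$ into the scalar medium $\sqrt{\det\varepsilon}\circ\Psi^{-1}$ and preserves energy [17]. These are *isothermal coordinates*. For scalar $\varepsilon$, take $\Psi=\mathrm{id}$.

Locally, an $\varepsilon$-harmonic $u$ has a conjugate $v$ with $\nabla v=J\varepsilon\nabla u$, where $J$ is rotation by $\pi/2$. By Stoilow factorization [9], $u+iv=F\circ\chi$ with $F$ holomorphic and $\chi$ quasiconformal, with distortion bounded in terms of $\Lambda$. In particular, unique continuation holds.

**Harmonic Measure.** Let $V$ be a Jordan domain with $\partial V\cap\partial\Omega$ finite. Define $\theta_V$ to be the bounded function on $\Omega\cap V$ that is harmonic in isothermal coordinates, with boundary values $1$ on $V\cap\partial\Omega$ and $0$ on $\Omega\cap\partial V$. It depends on the medium only through $\varepsilon/\sqrt{\det\varepsilon}$. We use three classical facts [18].

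- **(P1)** The maximum principle for subharmonic functions bounded above permits finitely many exceptional boundary points.
- **(P2)** If $w$ is subharmonic near a boundary point $\xi$ of a connected open set $G$, then $w(\xi)=\limsup_{G\ni y\to\xi}w(y)$.
- **(P3)** If a continuum avoids $x$ and meets the circles of radii $d<R$ about $x$, its harmonic measure at $x$ relative to $B(x,R)$ is at least $\frac2\pi\arcsin\frac{R-d}{R+d}$ (Beurling).

**Angle Function.** Let $x$ lie in a half-space $H$ at distance $d<R$ from $\partial H$. Each $y\in H$ lies on one spherical cap with rim $\partial B(x,R)\cap\partial H$. Let $\alpha(y)\in(0,\pi)$ be the angle between that cap and the flat disc spanning the rim. With $\phi=\arccos(d/R)$,

$$\alpha(x)=\pi-2\phi,\qquad B(x,R)\cap H=\{\alpha<\alpha_1\},\qquad \alpha_1=\pi-\phi.\tag{2}$$

Inversion at a rim point turns $\alpha$ into a polar angle. In the plane, $\alpha$ is therefore harmonic.

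## 4 Methodology

**Problem Setup and Motivation.** For $u\in H^1(\Omega)$, put $\mathbf E=-\nabla u$, $\mathbf D=\varepsilon\mathbf E$ and $\rho=\nabla\cdot\mathbf D$. Write $\mathbf E_t$ and $D_n$ for the tangential and normal traces. Let $\mathcal K$ consist of the fields $\mathbf E$ for which $\rho$ on $\Omega$, and $\mathbf E_t,D_n$ on each flat side, are bounded by $1$ and $1$-Lipschitz. This parallels the gradient bound in [1, Theorem 3].

The set $\mathcal K$ is convex and symmetric. By Arzelà–Ascoli and the Neumann energy estimate, it is compact in $L^2(\Omega)$, and convergence in $\mathcal K$ implies uniform convergence of the data. The trace of $u$ is Lipschitz, because an $H^{1/2}$ function cannot jump between sides.

Fix conforming simplicial meshes whose cells have diameter at most $h\le1$ and contain a ball of radius $c_0h$. The encoder records

$$\int_T\rho,\qquad\int_e\mathbf E\cdot\mathbf t,\qquad\int_F D_n$$

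for cells $T$, boundary edges $e$ and boundary $(n-1)$-simplices $F$. Let $\mathcal E_{h,V}$ retain the entries whose simplices lie in $V$. The optimal error on $A\subset\Omega$ with receptive field $V$ is

$$e_h(A,V)=\inf_\Phi\sup_{\mathbf E\in\mathcal K}\|\mathbf E-\Phi(\mathcal E_{h,V}\mathbf E)\|_{L^2(A)}.$$

Here $\Phi$ is arbitrary and may depend on the domain, medium and mesh. A solver is *$R$-local* if its output at each $y$ depends only on $\mathcal E_{h,B(y,R)}\mathbf E$. Let $e_h(R)$ be the optimal worst-case $L^2(\Omega)$ error of such solvers. Then

$$e_h(R)\ge e_h\big(B(x,r),B(x,R+r)\big)\quad\text{whenever }B(x,r)\subset\Omega.\tag{3}$$

Conversely, finitely many estimators for pairs $(\Omega\cap B(x_i,r_i),B(x_i,R'))$ with $R'+r_i\le R$ patch together into an $R$-local solver.

**From Depth to Radius.** Each of the four adjacencies in [1] extends the receptive field by at most $h$. A network with $L$ layers and a Whitney decoder is therefore $(L+2)h$-local.

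In the other direction, given simplex identifiers and unrestricted width, $O(1+R/h)$ layers collect all entries within distance $R$. For convex $\Omega$, the constant depends only on $c_0$. Our estimators can be chosen continuous with finite-dimensional range (Lemma 6), so multilayer perceptrons approximate them. If the output must be a Whitney field, apply a local $L^2$-stable projection [19]. Up to a constant factor, this adds only the best Whitney approximation error, which tends to zero uniformly on $\mathcal K$.

**Method Overview.** A field with zero visible input has visible charge and Cauchy data of size $h^2$ in a weak sense. Propagating this smallness gives the upper bounds. For the lower bounds, an estimator with error $N$ yields a dual solution of size $N$ outside $V$ and size $Nh^{-2}$ inside. If $N$ were too small, that solution would be too weak to carry its own source.

### 4.1 The Critical Radius

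**Theorem 1** (Inradius Threshold). *Let $n=2$ with any medium, or let $n=3$ with $\varepsilon$ constant on each piece of a finite polyhedral partition. Then*

$$\lim_{h\to0}e_h(R)=0\quad\text{if }R>r_\Omega,\qquad\qquad\inf_he_h(R)>0\quad\text{if }R<r_\Omega.$$

The proof is in Appendix C.

**Remark.** Both boundary fields matter. For the Dirichlet problem in these media, with no information on the flux, every $R<\operatorname{diam}\Omega$ fails. Indeed, put a positive bump of charge outside a receptive field and ground the boundary. The potential is positive inside $\Omega$. By unique continuation, its gradient cannot vanish on a ball away from the charge.

### 4.2 The Exact Rate in the Plane

**Theorem 2** (Harmonic-Measure Law). *Let $n=2$ and let $\varepsilon$ be any medium. Let $V$ be a Jordan domain with $\partial V\cap\partial\Omega$ finite, and let $A\Subset\Omega\cap V$ be a disc. Then*

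$$\lim_{h\to0}\frac{\log e_h(A,V)}{\log h}=2\min_{\overline A}\theta_V .$$

*The lower bound on the error persists if the solver is also given $\mathbf E_t$ and $D_n$ exactly on all of $\partial\Omega$.*

Thus multiplying $\varepsilon$ by a measurable scalar function, bounded above and away from zero, leaves the exponent unchanged.

**Corollary 3** (First-Order Accuracy). *Let $n=2$ and let $\varepsilon$ be scalar. Then $e_h(R)=O(h)$ if $\Omega$ is convex and $R>2r_\Omega$, or if $\Omega$ is simply connected and $R>(3+2\sqrt2)r_\Omega$.*

Both statements are proved in Appendix D.

### 4.3 Three Dimensions

**Theorem 4** (Exact Exponent near a Flat Side). *Let $\Omega\subset\mathbb R^3$ be convex and $\varepsilon=I$. Let $x\in\Omega$, $d=\operatorname{dist}(x,\partial\Omega)<R$ and $V=B(x,R)$. Put*

$$\beta=\frac{2\phi}{\pi-\phi},\qquad\phi=\arccos(d/R).$$

*For every $\eta>0$ and every sufficiently small ball $A$ centred at $x$, we have $e_h(A,V)\le Ch^{\beta-\eta}$ for small $h$. If $\overline V$ meets $\partial\Omega$ only in the interior of one side, then also $e_h(A,V)\ge ch^{\beta+\eta}$ for small $h$.*

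**Theorem 5** (Return of the Diameter Barrier). *For every polyhedron $\Omega\subset\mathbb R^3$ and every $R<\operatorname{diam}\Omega$, there is a Hölder continuous medium for which $\inf_he_h(R)>0$.*

The proofs are in Appendix E.

## 5 Examples

**One Visible Side.** Suppose that $B(x,R)$ sees only one flat side of a convex body. By (2), Theorem 2 for scalar media gives the same local exponent as Theorem 4.

| $R/d$ | $\downarrow1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| Optimal exponent | $0$ | $2/5$ | $2/3$ | $1$ | $2$ |

At such a point, first-order accuracy is impossible with radius below twice the distance to the boundary.

**A Long Channel.** On $(0,\ell)\times(0,1)$ with $\ell\ge1$, convergence begins at radius $1/2$. For scalar media, every radius above $1$ gives error $O(h)$. Dirichlet data alone require a radius exceeding $\ell$.

**Magnetostatics.** In a linear planar medium with permeability $\mu$, the potential $A_z$ solves the same equation with coefficient $\mu/\det\mu$. All planar results therefore apply when the current and the boundary fields $\mathbf B,\mathbf H$ are supplied.

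## 6 Conclusion

For the media in Theorem 1, supplying both boundary fields lowers the critical receptive radius from the diameter to the inradius. In the plane, harmonic measure determines the attainable exponent. These results are asymptotic and concern exact integrals. They do not bound width, training cost or the effect of quadrature errors. In space, we have proved an exact exponent only in the flat, homogeneous case.

## References

[1] Y. Liao, Y. Wu, X. Li. Boundary-value PDEs meet higher-order differential topology-aware GNNs. NeurIPS, 2025.

[2] L. Tesán, M. M. Iparraguirre, D. González, P. Martins, E. Cueto. On the under-reaching phenomenon in message passing neural PDE solvers: revisiting the CFL condition. arXiv:2507.08861.

[3] A. Kumar et al. Read, write, relax: why neural PDE surrogates need both global and local processing. arXiv:2608.21677.

[4] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

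[5] N. Ravi. What sets the depth of a graph neural network on a power grid: topology, line weights and their arrangement. arXiv:2612.00581.

[6] G. Alessandrini, L. Rondi, E. Rosset, S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems* 25, 2009.

[7] E. Burman, M. Nechita, L. Oksanen. Optimal approximation of unique continuation. arXiv:2311.07440.

[8] C. Micchelli, T. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

[9] K. Astala, T. Iwaniec, G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton, 2009.

[10] K. Astala, L. Päivärinta. Calderón's inverse conductivity problem in the plane. *Ann. of Math.* 163, 2006.

[11] C. Imbert, L. Silvestre. $C^{1,\alpha}$ regularity of solutions of some degenerate fully non-linear elliptic equations. *Adv. Math.* 233, 2013.

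[12] D. Dos Santos Ferreira, C. Kenig, M. Salo, G. Uhlmann. Limiting Carleman weights and anisotropic inverse problems. *Invent. Math.* 178, 2009.

[13] K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.* 54, 1974.

[14] N. Mandache. On a counterexample concerning unique continuation for elliptic equations in divergence form. *Math. Phys. Anal. Geom.* 1, 1998.

[15] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[16] N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17, 1963.

[17] K. Astala, M. Lassas, L. Päivärinta. Calderón's inverse problem for anisotropic conductivity in the plane. *Comm. PDE* 30, 2005.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

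[19] A. Ern, J.-L. Guermond. Finite element quasi-interpolation and best approximation. *ESAIM M2AN* 51, 2017.

## A Notation

A field $\mathbf E\in\mathcal K$ is *invisible* if $\mathcal E_{h,V}\mathbf E=0$. The union of the cells contained in $V$ is $V_h$. The function $k_t$ is a radial mollifier supported in $B(0,t)$. Constants may depend on $\Omega$, $\varepsilon$, $c_0$, and on fixed sets and cutoffs, but never on $h$.

## B Optimal Recovery and Duality

**Lemma 6.** *Let $\nu$ be the supremum of $\|\mathbf E\|_{L^2(A)}$ over invisible fields. Then $\nu\le e_h(A,V)\le2\nu$. For every $\delta>0$, a continuous estimator with finite-dimensional range has error at most $2\nu+\delta$.*

**Proof.** Invisible fields $\pm\mathbf E$ have the same input, which gives the lower bound. If two fields have the same input, half their difference is invisible. By compactness, there is then a $\tau>0$ such that fields whose inputs differ by less than $\tau$ differ by at most $2\nu+\delta$ on $A$. Cover the possible inputs by $\tau$-balls about the inputs of finitely many fields $\mathbf E_i$. With a subordinate partition of unity $\zeta_i$, take $\Phi=\sum\zeta_i\mathbf E_i$. ∎

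### B.1 Invisible Fields

Let $\mathbf E$ be invisible. On each cell in $V$, the charge has mean zero, so $|\rho|\le h$. On each boundary $(n-1)$-simplex in $V$, the flux has mean zero and $u$ has a common value $c$ at the vertices. On that simplex, therefore,

$$|D_n|\le h,\qquad|u-c|\le Ch^2,\qquad|\mathbf E_t|\le Ch.\tag{4}$$

The cellwise Poincaré inequality gives $|\int_{V_h}\rho v|\le Ch^2\|\nabla v\|_{L^1(\Omega)}$. By Hahn–Banach, there is a field $\mathbf P$ with

$$\|\mathbf P\|_\infty\le Ch^2,\qquad\int_\Omega\mathbf P\cdot\nabla v=-\int_{V_h}\rho v\quad(v\in W^{1,1}(\Omega)).$$

Extend $\mathbf P$ by zero. On a fixed ball containing $\overline\Omega$, solve $\nabla\cdot(\varepsilon\nabla u'+\mathbf P)=0$ with zero boundary values. For any fixed $V'\Subset V$ and small $h$,

$$\|\nabla u'\|_{L^s}\le Ch^2,\qquad\tilde u:=u-u'\text{ is }\varepsilon\text{-harmonic in }\Omega\cap V',\tag{5}$$

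where $s>2$ is Meyers' exponent.

### B.2 The Dual Solution

Let $Y$ be the set of $1$-Lipschitz functions on $\Omega$ bounded by $1$. Put $\|f\|_*=\sup_{\rho\in Y}\int f\rho$.

**Lemma 7.** *Let $Z\in H^1(\Omega)$ be $\varepsilon$-harmonic in an open set $G\subset\Omega$. Let $q$ be constant on each cell, with $\|Z-q\|_*\le N$. For compact $K\subset G$,*

$$\|\nabla Z\|_{L^2(K)}\le CNh^{-2}.$$

*If $q=0$ on $G$, then $\|Z\|_{L^2(K)}+\|\nabla Z\|_{L^2(K)}\le CN$.*

**Proof.** Put $\ell=h$ in the first case and $\ell=1$ in the second. Write $m(y,r)=(\operatorname{avg}_{B(y,r)}|\nabla Z|^2)^{1/2}$. Suppose that $r\le1$ and $B(y,3r)\subset G$. Set $t=\eta\min(\ell,r)$, with $\eta\in(0,1)$ to be chosen.

For a vector field $|\mathbf a|\le1$ supported in $B(y,2r)$, the function $\nabla\cdot(k_t*\mathbf a)$ belongs to $Ct^{-2}Y$. Hence

$$\|\nabla k_t*(Z-q)\|_{L^1(B(y,2r))}\le CNt^{-2}.$$

In the second case, $\nabla k_t*q=0$ on this ball. In the first case, it vanishes except within distance $t$ of the cell boundaries. That exceptional part of the ball has volume at most $C\eta r^n$. Indeed, if $r\ge h$, then $O((r/h)^n)$ cells each contribute $O(th^{n-1})$. If $r<h$, then $O(1)$ cells each contribute $O(tr^{n-1})$. Cauchy–Schwarz on the exceptional part gives

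$$\operatorname{avg}_{B(y,2r)}|\nabla k_t*Z|\le CNt^{-2}r^{-n}+C\eta^{1/2}m(y,3r).$$

Also $\operatorname{avg}_{B(y,2r)}|Z-k_t*Z|\le C\eta r\,m(y,3r)$. Apply Poincaré's inequality to $k_t*Z$, and then (1) to $Z$. Since $t\ge\eta\ell r$,

$$r^{n+2}m(y,r)\le C\eta^{-2}\ell^{-2}N+C\eta^{1/2}r^{n+2}m(y,3r).$$

Let $M$ be the supremum of the left side over $r\le1$ and $B(y,6r)\subset G$. It is finite because $Z\in H^1$. For such a pair, $B(y,3r)$ is covered by boundedly many balls $B(y',r/2)$ with $B(y',3r)\subset G$. Therefore

$$M\le C\eta^{-2}\ell^{-2}N+C\eta^{1/2}M.$$

Fixing $\eta$ small proves both gradient bounds. If $q=0$ on $G$, testing against fixed bumps bounds local weighted means of $Z$ by $CN$. Poincaré's inequality then bounds $Z$. ∎

**Lemma 8.** *Let $A\Subset\Omega\cap V$. Suppose that $N$ exceeds the supremum of $\|\mathbf E\|_{L^2(A)}$ over invisible fields with $\mathbf E_t=0$ and $D_n=0$ on all of $\partial\Omega$. In particular, any $N>e_h(A,V)$ qualifies.*

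*Let $\mathbf g$ vanish outside $A$, with $\|\mathbf g\|_{L^2}=1$. Then there is a $Z\in H^1(\Omega)$ solving $\nabla\cdot(\varepsilon\nabla Z-\mathbf g)=0$ such that*

$$\begin{aligned}\|\nabla Z\|_{L^2(K)}&\le CNh^{-2}&&(K\Subset\Omega\setminus\operatorname{supp}\mathbf g),\\ \|Z\|_{L^2(K)}+\|\nabla Z\|_{L^2(K)}&\le CN&&(K\Subset\Omega\setminus\overline V).\end{aligned}$$

**Proof.** Let $z\in H^1_0(\Omega)$ solve the stated equation. Let $X$ be spanned by the $\varepsilon$-harmonic functions in $H^1(\Omega)$ and the indicators of the cells in $V$. The set $Y$ is bounded, closed, convex and symmetric in $L^2$. Hahn–Banach and the bipolar theorem therefore give a $\rho\in Y$ that annihilates $X$ and satisfies $\int\rho z=\operatorname{dist}_*(z,X)$.

Solve $-\nabla\cdot\varepsilon\nabla u=\rho$ with $u\in H^1_0(\Omega)$. Every $v\in H^1(\Omega)$ is the sum of an $H^1_0$ function and an $\varepsilon$-harmonic function. Consequently $\int\varepsilon\nabla u\cdot\nabla v=\int\rho v$ for all such $v$, which says that $D_n=0$. Thus $-\nabla u$ is invisible and has zero Cauchy data, and

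$$\operatorname{dist}_*(z,X)=\int\rho z=\int\mathbf g\cdot\nabla u<N.$$

Hence $\|z-p-q\|_*\le N$ for some $\varepsilon$-harmonic $p$ and some cellwise constant $q$ supported in $V$. Apply Lemma 7 to $Z=z-p$. ∎

We use $Z$ through Green's identity. Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $\operatorname{supp}\mathbf g$, and let $p$ be $\varepsilon$-harmonic near $\operatorname{supp}\zeta$. Test the equations for $Z$ and $p$ with $\zeta p$ and $\zeta(Z-c)$, respectively. Subtracting gives, for any constant $c$,

$$\int\mathbf g\cdot\nabla p=\int\varepsilon\nabla\zeta\cdot\big(p\nabla Z-(Z-c)\nabla p\big).\tag{6}$$

## C The Inradius Threshold

**Proof of Theorem 1.** Both classes of media have unique continuation: an $\varepsilon$-harmonic function on a connected open set that is constant on a ball is constant. In the plane, this follows from Stoilow factorization. In space, solutions are analytic within each piece. If a solution is constant on one side of a flat interface, replace the coefficient there by that of the other side. The equation still holds, so analyticity carries constancy across. Removing the edges of the partition does not disconnect an open set, so this suffices.

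*Suppose that $R<r_\Omega$.* Choose $A=B(x,r)$ with $V=B(x,R+r)\Subset\Omega$. Let $p$ be nonconstant and $\varepsilon$-harmonic in $\Omega$. Apply Lemma 8 with $\mathbf g=1_A\nabla p/\|\nabla p\|_{L^2(A)}$, and use (6) with $c=0$ and $\zeta=1$ near $\overline V$. This gives $0<\|\nabla p\|_{L^2(A)}\le CN$ for every $N>e_h(A,V)$. Now use (3).

*Suppose that $R>R'>r_\Omega$.* Fix $x\in\Omega$ and $V=B(x,R')$, and let $A\Subset\Omega$ be a ball about $x$ of radius below $R-R'$. As $h\to0$, any limit of invisible fields has $\rho=0$ in $\Omega\cap V$ and zero Cauchy data on $V\cap\partial\Omega$.

Let $U$ be the component of $\Omega\cap V$ containing $A$. The boundary point nearest to $x$ lies in $V$, so $U$ contains a half-ball resting on a side. In space, choose it within one piece. Extend the limit potential to the full ball by its constant boundary value. The extension is a solution because $D_n=0$. Unique continuation makes the potential constant on $U$.

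Compactness of $\mathcal K$ and Lemma 6 now give $e_h(A,V)\to0$. Patch these estimators over a compact $K\subset\Omega$ and output zero elsewhere. Then

$$\limsup_{h\to0}e_h(R)\le\sup_{\mathcal K}\|\mathbf E\|_{L^2(\Omega\setminus K)}.$$

By compactness, the right side tends to zero as $K$ exhausts $\Omega$. ∎

## D The Planar Rate

### D.1 Growth Rates Are Subharmonic

**Lemma 9.** *Let $\sigma$ be a scalar medium on a disc $B$, and let $\eta>0$. There is a constant $C$ with the following property. Whenever $f=u+iv\in H^1_{\rm loc}(B)$ satisfies $\nabla v=\sigma J\nabla u$, there are a homeomorphism $\chi$ of $\mathbb C$ and a holomorphic $F$ on $\chi(B)$ such that*

$$\|\chi-\mathrm{id}\|_\infty\le\eta,\qquad C^{-1}|F\circ\chi|\le|f|\le C|F\circ\chi|.$$

**Proof.** Take a smooth $\sigma'$ with values in $[\Lambda^{-1},\Lambda]$. Put $f'=\sigma'u+iv$, whose modulus is comparable to $|f|$. Then

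$$\bar\partial f'=(\sigma'-\sigma)\bar\partial u+u\bar\partial\sigma',\qquad\partial f'=(\sigma'+\sigma)\partial u+u\partial\sigma'.$$

Define $\mu=\frac{\sigma'-\sigma}{\sigma'+\sigma}\frac{\bar\partial u}{\partial u}$, with $\mu=0$ where $\nabla u=0$. It follows that $\bar\partial f'-\mu\partial f'=af'$, where

$$|a|\le\Lambda|\nabla\sigma'|,\qquad|\mu|\le k:=\frac{\Lambda^2-1}{\Lambda^2+1},\qquad|\mu|\le\Lambda|\sigma'-\sigma|.$$

Extend $a$ and $\mu$ by zero. Let $\mathcal C$ and $\mathcal S$ be the Cauchy and Beurling transforms, and fix $s>2$ with $k\|\mathcal S\|_{L^s\to L^s}<1$. Set

$$\chi=\mathrm{id}+\mathcal C(I-\mu\mathcal S)^{-1}\mu,\qquad b=\mathcal C(I-\mu\mathcal S)^{-1}a.$$

Then $\chi$ is the principal homeomorphic solution of $\bar\partial\chi=\mu\partial\chi$ [9, Chapter 5], and $\bar\partial b-\mu\partial b=a$. Since $\mathcal C$ maps $L^s(B)$ boundedly into $L^\infty$,

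$$\|\chi-\mathrm{id}\|_\infty\le C_1\|\sigma'-\sigma\|_{L^s(B)},\qquad\|b\|_\infty\le C_1\|\nabla\sigma'\|_\infty,$$

where $C_1$ depends only on $B$ and $\Lambda$. Fix $\sigma'$ so that the first bound is at most $\eta$. This choice is independent of $f$. The function $f'e^{-b}$ solves the same Beltrami equation as $\chi$, so it equals $F\circ\chi$ with $F$ holomorphic. ∎

**Proposition 10.** *Let $G\subset\mathbb R^2$ be open and let $\lambda_j\to\infty$. Suppose that on each $G'\Subset G$, the functions $u_j$ are $\varepsilon$-harmonic for large $j$. If*

$$w(x):=\inf_{r>0}\limsup_{j\to\infty}\lambda_j^{-1}\log\|\nabla u_j\|_{L^2(B(x,r))}$$

*is bounded above, then $w$ is subharmonic in isothermal coordinates, with $w\equiv-\infty$ allowed on components.*

**Proof.** Isothermal coordinates preserve energy and neighbourhoods, so we may assume that the medium is scalar. By its definition, $w$ is upper semicontinuous. Suppose that $w-\psi$ has a finite local maximum at $x_0$, where $\psi$ is a quadratic polynomial with $\Delta\psi<0$.

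*Step 1: $\nabla\psi(x_0)=0$.* Suppose otherwise, and normalize $w(x_0)=\psi(x_0)$. Use $\psi$ as one of two local coordinates. Take a small closed coordinate square $S$ about $x_0$, inside a disc $B\Subset G$, on which $w\le\psi$. Let $y_0$ minimize $\psi$ on $S$. Every $y\in S$ can be joined to $y_0$ by a path in $S$ along which $\psi\le\psi(y)$.

Form the conjugate pairs $f_j$ on $B$, subtracting constants so that $f_j(y_0)=0$. Fix $\delta>0$. By (1), applied to both components, $S$ is covered by finitely many discs, with centres $y_i\in S$, on which

$$\operatorname{osc}\psi\le\delta,\qquad\operatorname{osc}f_j\le e^{\lambda_j(\psi(y_i)+\delta)}\quad\text{for large }j.$$

Summing over the discs that meet a path as above gives $|f_j|\le e^{\lambda_j(\psi+3\delta)}$ on $S$ for large $j$.

Fix $B'=B(x_0,r)\Subset\operatorname{int}S$, independently of $\delta$, and put $\gamma=-\Delta\psi/4>0$. The polynomial $H=\psi+\gamma(|y-x_0|^2-r^2)$ is harmonic and equals $\psi$ on $\partial B'$. Let $L$ be its Lipschitz constant on the unit neighbourhood of $B'$.

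Apply Lemma 9 with $\eta<1$, and then the maximum principle to $\log|F_j|-\lambda_jH$ on $\chi_j(B')$. This yields

$$|f_j|\le C^2e^{\lambda_j(H+3\delta+2L\eta)}\quad\text{on }B'.$$

By (1), $w(x_0)\le\psi(x_0)-\gamma r^2+3\delta+2L\eta$. For small $\delta$ and $\eta$, this is a contradiction.

*Step 2: no such maximum exists.* Add a small positive multiple of $|x-x_0|^2$ to $\psi$, so that the maximum is strict and the Hessian is nonsingular with negative trace. By Step 1, $\psi=\psi(x_0)+Q(\cdot-x_0)$ for a nonsingular quadratic form $Q$.

For $y$ near $x_0$, the function $w-Q(\cdot-y)$ has a finite interior maximum on a fixed small closed disc about $x_0$. By Step 1, this maximum is at $y$. Thus $w$ is finite near $x_0$, and $w(x)-w(y)\le Q(x-y)$ for all nearby $x,y$. Exchanging $x$ and $y$ and adding gives $Q\ge0$, which contradicts the negative trace.

*Step 3: comparison.* Suppose that a harmonic $H$ dominates $w$ on a circle but not on the enclosed disc. Then $w-H+\delta|x|^2$ has a finite interior maximum at some $x_0$, for small $\delta>0$. Let $\psi$ be the quadratic Taylor polynomial of $H-\delta|x|^2$ at $x_0$, plus $\frac\delta2|x-x_0|^2$. Then $\Delta\psi=-2\delta$ and $w-\psi$ has a local maximum at $x_0$, contrary to Step 2. ∎

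### D.2 Proof of Theorem 2

Take any sequence $h_j\to0$. Put $\lambda_j=2\log(1/h_j)$ and $\theta=\theta_V$.

**Upper Bound.** Take invisible fields at mesh sizes $h_j$, and let $w$ be the growth rate of the functions $\tilde u_j$ from (5). Their energies are bounded, so $w\le0$. By Proposition 10, $w$ is subharmonic on $\Omega\cap V$ in isothermal coordinates.

Fix $\xi\in V\cap\partial\Omega$. Choose $r$ so that $B(\xi,2r)\Subset V$ meets $\Omega$ in a sector. Drop the index $j$, and write

$$\varepsilon\nabla\tilde u=(\varepsilon\nabla u+\mathbf P)-(\varepsilon\nabla u'+\mathbf P).$$

Both terms are divergence-free on the sector. The first has normal trace $-D_n$ on $\partial\Omega\cap B(\xi,2r)$. By (4) and the zero edge means, its stream function oscillates by $O(h^2)$ there. The same is true of $u$. The stream function of the second term, and $u'$ itself, are continuous with oscillation $O(h^2)$, by (5) and Morrey's inequality.

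After subtraction of a constant, the conjugate pair $f=\tilde u+i\tilde v$ is therefore $O(h^2)$ on this part of the boundary. It is continuous and uniformly bounded on the closure of $S=\Omega\cap B(\xi,r)$.

Write $f=F\circ\chi$, where $\chi$ is a quasiconformal self-map of $S$ fixing $\xi$ and the two endpoints of $\partial S\cap\partial\Omega$. Maps with this normalization and bounded distortion are equicontinuous on $\overline S$. The harmonic measure of $\partial S\cap\partial\Omega$ in $S$ tends to $1$ at $\xi$. The maximum principle for $\log|F|$ thus gives, for each $\delta>0$, a radius $r_\delta$ independent of $h$ such that

$$|f|\le Ch^{2(1-\delta)}\quad\text{on }\Omega\cap B(\xi,r_\delta).\tag{7}$$

By (1), $\limsup_{y\to\xi}w(y)\le-1$. Hence (P1) gives $w\le-\theta$. A finite covering of $\overline A$, together with (5), yields

$$\|\mathbf E_j\|_{L^2(A)}\le h_j^{2\min_{\overline A}\theta-o(1)}.$$

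Lemma 6 gives the upper bound.

**Lower Bound.** Suppose that $N=h_j^{2\tau}$ satisfies the hypothesis of Lemma 8 for all $j$, with $\tau>\min_{\overline A}\theta$. We derive a contradiction. That hypothesis involves only fields with zero Cauchy data, so this also proves the last assertion of the theorem.

Choose a disc $A'\Subset A$, with centre $x$, and $\delta>0$ such that $\theta\le\tau-2\delta$ on $\overline{A'}$. Put

$$b(y)=\gamma\log\frac{\operatorname{diam}\Psi(\Omega)}{|\Psi(y)-\Psi(x)|}\ge0,$$

where $\gamma>0$ is so small that $b\le\delta$ on $\partial A'$. Choose a concentric disc $A''\Subset A'$ with $b\ge1$ on $\partial A''$.

Fix a nonconstant $\varepsilon$-harmonic $p$ on $\Omega$. Apply Lemma 8 with $\mathbf g=1_{A''}\nabla p/\|\nabla p\|_{L^2(A'')}$. The growth rate $w$ of the resulting functions $Z_j$ satisfies

$$w\le1-\tau\ \text{ on }\Omega\setminus\overline{A''},\qquad w\le-\tau\ \text{ on }\Omega\setminus\overline V.$$

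It is subharmonic by Proposition 10. Applying (P2) to the exterior of the Jordan curve $\Psi(\partial V)$ extends the second inequality to $\Omega\cap\partial V$.

Consider $w+\tau-\theta-b$ on $(\Omega\cap V)\setminus\overline{A''}$. Its upper limit is nonpositive on $\partial A''$, on $V\cap\partial\Omega$, and on $\Omega\cap\partial V$. By (P1), it is nonpositive throughout. In particular, $w\le-\delta$ on $\partial A'$.

Consequently $\nabla Z_j\to0$ in $L^2$ on a fixed annulus about $\partial A'$. Use (6), with $\nabla\zeta$ supported in this annulus and $c$ equal to the mean of $Z_j$ there. The right side tends to zero. The left side is the positive constant $\|\nabla p\|_{L^2(A'')}$, a contradiction. ∎

### D.3 Proof of Corollary 3

Choose $R'<R$ satisfying the same strict inequality as $R$. For $x\in\Omega$, put $V=B(x,R')$ and $d=\operatorname{dist}(x,\partial\Omega)\le r_\Omega$.

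If $\Omega$ is convex, use the supporting half-plane at a nearest boundary point. The maximum principle and (2) give

$$\theta_V(x)\ge1-\frac{\alpha(x)}{\alpha_1}=\frac{\phi}{\pi-\phi}>\frac12,$$

because $\cos\phi=d/R'<1/2$.

If $\Omega$ is simply connected, then either $\partial\Omega\subset V$ and $\theta_V=1$, or (P3) applies. It gives $\theta_V(x)>1/2$ when $R'>(3+2\sqrt2)d$. In both cases, Theorem 2 gives error $O(h)$ on a small disc about $x$.

For $\xi\in\partial\Omega$, consider fields invisible in $B(\xi,R')$. By (5) and (7) with $\delta=1/2$, we have $|u-u(\xi)|\le Ch$ on a fixed neighbourhood of $\xi$ in $\Omega$. There $|\rho|\le h$, and the boundary values are $Ch$-Lipschitz by (4). Subtract a $Ch$-Lipschitz extension of those values and apply Caccioppoli's inequality. This gives $\|\mathbf E\|_{L^2}\le Ch$ on a smaller neighbourhood.

Use Lemma 6 and patch over a finite cover of $\overline\Omega$. ∎

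## E Results in Three Dimensions

### E.1 Two Properties of the Angle Function

Fix a compact subset $K$ of the half-space on which $\alpha$ is defined. For smooth $v$ supported in $K$ and $\lambda\ge1$,

$$\|e^{-\lambda\alpha}v\|_{L^2}\le C\|e^{-\lambda\alpha}\Delta v\|_{L^2}.\tag{8}$$

To prove this, apply the Kelvin transform at a rim point. It changes both norms by factors bounded independently of $\lambda$, and turns $\alpha$ into the angle of cylindrical coordinates $(r,\alpha,z)$. In these coordinates,

$$e^{-\lambda\alpha}r^2\Delta e^{\lambda\alpha}=\big[\partial_\alpha^2+\lambda^2+(r\partial_r)^2+r^2\partial_z^2\big]+2\lambda\partial_\alpha.$$

For the measure $r^{-1}dr\,d\alpha\,dz$, the bracket is symmetric and commutes with the antisymmetric last term. The images of a test function under the two terms are therefore orthogonal. The norm of their sum dominates that of the last term, and Poincaré's inequality in $\alpha$ proves (8).

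Next, $e^{\lambda(\alpha-i\log r)}$ is harmonic in the cylindrical coordinates. Its Kelvin transform $p_\lambda$ is harmonic in the original half-space. For large $\lambda$, it satisfies on $K$

$$|p_\lambda|+|\nabla p_\lambda|\le C\lambda e^{\lambda\alpha},\qquad|\nabla p_\lambda|\ge c\lambda e^{\lambda\alpha}.\tag{9}$$

### E.2 Proof of Theorem 4

Choose coordinates with $\Omega\subset\{y_3>0\}$ and $x=(0,0,d)$. Fix a small $t>0$.

**Upper Bound.** Extend an invisible field $\mathbf E$ by zero. For a smooth vector field $\mathbf v$ supported in $B(x,R-t)$, the identity $\Delta=\nabla\operatorname{div}-\operatorname{curl}\operatorname{curl}$ gives

$$\int\mathbf E\cdot\Delta\mathbf v=-\int_\Omega\rho\operatorname{div}\mathbf v+\int_{\partial\Omega}D_n\operatorname{div}\mathbf v+\int_{\partial\Omega}u\,\mathbf n\cdot\operatorname{curl}\operatorname{curl}\mathbf v.$$

For small $h$, the first two terms are $O(h^2\|\mathbf v\|_{C^2})$, because $\rho$ and $D_n$ are $O(h)$ with zero means.

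In the last term, subtract from $u$ its piecewise linear boundary interpolant. By Stokes' theorem this changes nothing, since the interpolant has zero tangential gradient on $\operatorname{supp}\mathbf v$. By (4), this term is also $O(h^2\|\mathbf v\|_{C^2})$.

Thus $\mathbf F=k_t*\mathbf E$ satisfies $|\Delta\mathbf F|\le Ch^2$ on $B(x,R-2t)$. It has bounded $C^1$ norm and vanishes for $y_3\le-t$. Moreover, $\|\mathbf F-\mathbf E\|_{L^2(A)}\le Ch^2$, by (5) and the mean value property of $\tilde u$.

Use the angle function of the half-space $\{y_3>-2t\}$ and the ball $B(x,R-4t)$. Let $\zeta$ equal $1$ on this ball and have support in $B(x,R-3t)$. Within the half-space, $\alpha\ge\alpha_1$ wherever $\nabla\zeta\ne0$. Applying (8) to $\zeta\mathbf F$ gives

$$\|\mathbf F\|_{L^2(A)}\le Ce^{\lambda\sup_A\alpha}\big(h^2+e^{-\lambda\alpha_1}\big).$$

Choose $\lambda$ so that $e^{-\lambda\alpha_1}=h^2$. The resulting exponent is $2(1-\sup_A\alpha/\alpha_1)$. By (2), it tends to $\beta$ as $t$ and the radius of $A$ tend to zero. Now apply Lemma 6.

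**Lower Bound.** For small $t$, the set $\Omega\cap B(x,R+2t)$ equals $B(x,R+2t)\cap\{y_3>0\}$. Use the angle function of this ball and half-space.

Fix a small $\delta>0$, and write $B'=\overline{B(x,R+t)}$. Choose $0<\tau<d/2$ so that $\alpha\le\delta$ on $B'\cap\{0<y_3\le\tau\}$. Take $\zeta\in C_c^\infty(\Omega\cap B(x,R+2t))$ equal to $1$ on $B'\cap\{y_3\ge\tau\}$. Then $\operatorname{supp}\nabla\zeta$ is the union of two compact sets. The first lies outside $\overline V$ and has $\alpha\le\alpha_1$. The second has $\alpha\le\delta$.

Let $p$ be the real or imaginary part of $p_\lambda$, whichever has the larger gradient norm on $A$. Apply Lemma 8 with $N>e_h(A,V)$ and $\mathbf g=1_A\nabla p/\|\nabla p\|_{L^2(A)}$.

The $L^2$ norms of $Z$ and $\nabla Z$ are $O(N)$ on the first compact set and $O(Nh^{-2})$ on the second. For $Z$ itself, the latter bound follows from Poincaré's inequality along chains of balls in $\Omega\setminus\overline A$ starting outside $\overline V$. Equations (6) and (9) give

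$$e^{\lambda\inf_A\alpha}\le CN\big(e^{\lambda\alpha_1}+h^{-2}e^{\lambda\delta}\big).$$

Choose $\lambda$ so that $e^{\lambda(\alpha_1-\delta)}=h^{-2}$. Then

$$e_h(A,V)\ge c\,h^{2(\alpha_1-\inf_A\alpha)/(\alpha_1-\delta)}.$$

This exponent tends to $\beta$ as $t$, $\delta$ and the radius of $A$ tend to zero. ∎

### E.3 Proof of Theorem 5

We use the following theorem of Miller [13]; see also [14]. On $\mathbb T^2\times[0,\infty)$, there are a symmetric, uniformly elliptic, Hölder continuous $2\times2$ matrix $a(y,t)$ and a nonzero smooth solution of

$$U_{tt}+\nabla_y\cdot(a\nabla_yU)=0$$

that vanishes for $t\ge T$, for some $T>0$.

Pick a point with $t=t_3>0$ at which $\nabla U\ne0$, and fix $0<t_1<t_2<t_3$. Let $\zeta(t)$ be smooth, equal to $0$ for $t\le t_1$ and to $1$ for $t\ge t_2$. Then $\zeta U$ has compact support. Its source $2\zeta'U_t+\zeta''U$ is smooth and supported in $\{t_1\le t\le t_2\}$.

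Since $R<\operatorname{diam}\Omega$, there are balls $A=B(x,r)$ and $A_0$, compactly contained in $\Omega$, with $A_0\cap B(x,R+r)=\emptyset$. Embed $\mathbb T^2\times[0,T+1]$ in $A_0$ as an outer collar of a solid torus. Let $\Sigma$ be that solid torus together with the layer $\{t\le t_2\}$. The set $\Omega\setminus\Sigma$ is connected. Hence a diffeomorphism compactly supported in it moves the chosen point to $x$.

Let $\Theta$ be the embedding followed by this diffeomorphism. Put $u=(\zeta U)\circ\Theta^{-1}$, extended by zero. Near the image of $\mathbb T^2\times[t_1,T]$, define

$$\varepsilon=\frac{D\Theta\,\operatorname{diag}(a,1)\,D\Theta^{\mathsf T}}{|\det D\Theta|}\circ\Theta^{-1},$$

and interpolate to $I$ with a smooth cutoff outside that neighbourhood. This is a Hölder continuous medium.

The function $u$ vanishes near $\partial\Omega$, its charge is smooth and supported in $A_0$, and $\nabla u(x)\ne0$. A fixed small multiple of $-\nabla u$ therefore belongs to $\mathcal K$ and is invisible in $B(x,R+r)$ on every mesh. Lemma 6 and (3) complete the proof. ∎
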